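\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}

\newcommand{\wnc}{\mathord{\dot{\triangle}}}
\newcommand{\wb}{\mathord{\boxdot}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Ni}{\mathbb{N}_\infty}
\newcommand{\Match}{\mathrm{Match}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Strong contingency for many agents:\\ a decidability dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula is strongly contingent if the accessible worlds other than the actual one disagree on it. In this paper, we determine when the logic of this notion is decidable for a finite hierarchy of $\mathcal{S}5$ agents, that is, for equivalence relations subject to a given pattern of inclusions. Ordinary contingency logic is decidable for every hierarchy. We show that the logic of strong contingency is undecidable exactly when the hierarchy contains a configuration which we call a linked critical pair, and that its global consequence is undecidable exactly when the hierarchy contains a critical pair. The same criteria hold over finite models, and for graded modal logic. We also consider distributed knowledge. For three or more agents, strong contingency is then decidable over the six classes of the modal cube given by seriality, reflexivity and symmetry, and undecidable over the other nine. For two $\mathcal{S}5$ agents it is decidable.
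\end{abstract}

\section{Introduction}

A formula is non-contingent if all accessible worlds agree on it~\cite{Humberstone95}. In epistemic logic this is the notion of knowing whether~\cite{FWD15}, and there it is studied for several agents at once. Fan~\cite{Fan26} recently combined it with weak necessity~\cite{Chen20,Fan23}, which ranges over the accessible worlds \emph{other than the actual one}. A formula is \emph{weakly non-contingent} if these other worlds agree on it, and \emph{strongly contingent} otherwise.

Fan's completeness theorems rest on a reduction of strong contingency to ordinary contingency. The reduction covers the frame classes $K$, $D$, $T$, $B$, $DB$ and $TB$. He observes that his translation does not preserve validity over transitive or Euclidean frames, although these are the usual frames for knowledge and belief. This raises a question. Over such frames, is the exclusion of the actual world only a technical obstacle, to be removed by a better reduction?

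We show that for several agents it can destroy decidability, and we determine exactly when it does so for hierarchies of $\mathcal{S}5$ agents. A hierarchy is a finite poset $P$ of agents, where $i\le j$ requires that $R_i\subseteq R_j$, so that $i$ knows whatever $j$ knows. Let $D$ be the set of common lower bounds of two agents $g_0,g_1$. The pair is \emph{critical} if below each of $g_0,g_1$ there is an agent which is neither a member nor an upper bound of $D$. It is \emph{linked} if $g_0$ and $g_1$ are connected in the comparability graph of $P\setminus D$. Our main result (Thm.~\ref{thm.main}) is that, for strong contingency over $P$,
\[
\begin{array}{lll}
\text{validity is decidable} & \iff & P\text{ has no linked critical pair},\\
\text{global consequence is decidable} & \iff & P\text{ has no critical pair}.
\end{array}
\]
The positive halves hold even for graded modal logic, and both equivalences hold over finite models as well.

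We also study groups of agents who pool their information, as in the logic of distributed knowledge~\cite{FHMV95}. With at least three agents, the six classes above turn out to be precisely the classes of the modal cube over which strong contingency is decidable (Thm.~\ref{thm.cube}).

The closest earlier work concerns counting. Graded modal logic with one relation is decidable over all classes of the cube~\cite{KP09}. In description logic, counting along transitive relations is undecidable in the presence of inclusions~\cite{HST00}. Kazakov, Sattler and Zolin~\cite{KSZ07} study how this depends on the pattern of inclusions. They give undecidable patterns, and also decidable ones in the absence of inverses, hence of symmetry; see also~\cite{GIJ17}. To our knowledge, no classification has been published for equivalence relations. Pratt-Hartmann~\cite{PH15} shows that two-variable logic with counting is decidable with one equivalence relation and undecidable with two. His result settles neither half of our dichotomy, as our languages are much weaker and allow any number of equivalence relations.

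We borrow several ideas. Two-counter machines are used for equivalence relations in~\cite{PH15}, grids are closed by uniqueness conditions in~\cite{HST00}, and semilinear spectra are used for counting logics in~\cite{KT15}. The main new steps are the splitting argument in Prop.~\ref{prop.spectrum} and the construction in Section~\ref{sec.dec}.

The paper is organized as follows. Section~\ref{sec.syntax} introduces the languages and critical pairs. Section~\ref{sec.undec} proves undecidability. Section~\ref{sec.systems} solves a class of counting problems, to which Section~\ref{sec.dec} reduces the remaining hierarchies. Section~\ref{sec.groups} treats distributed knowledge, and Section~\ref{sec.conclusion} concludes.

\section{Syntax and Semantics}\label{sec.syntax}

We fix a countably infinite set of propositional variables.

\begin{definition}
A \emph{hierarchy} is a finite nonempty poset $P$. A \emph{$P$-model} is a structure $\M=\langle W,(R_i)_{i\in P},V\rangle$, where $V$ is a valuation, each $R_i$ is an equivalence relation on $W$, and $i\le j$ implies $R_i\subseteq R_j$. The languages $\La(\wnc)$, $\La(\wb)$ and $\La(\#)$ extend propositional logic with the operators $\wnc_i$, $\wb_i$ and $\Diamond_i^{\ge k}$, respectively, for $i\in P$ and $k\geq 1$.
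\[
\begin{array}{|lll|}
\hline
\M,w\vDash\wnc_i\phi & \iff & \text{all worlds in }R_i(w)\setminus\{w\}\text{ agree on }\phi\\
\M,w\vDash\wb_i\phi & \iff & \text{all worlds in }R_i(w)\setminus\{w\}\text{ satisfy }\phi\\
\M,w\vDash\Diamond_i^{\ge k}\phi & \iff & \text{at least }k\text{ worlds in }R_i(w)\text{ satisfy }\phi\\
\hline
\end{array}
\]
A formula $\psi$ is a \emph{global consequence} of a formula $\theta$ if $\psi$ is true everywhere in each $P$-model in which $\theta$ is true everywhere.
\end{definition}

We have $\wnc_i\phi\leftrightarrow\wb_i\phi\vee\wb_i\neg\phi$, and on reflexive models also
\[
\neg\wb_i\neg\phi\leftrightarrow\Diamond_i^{\ge2}\phi\vee(\neg\phi\wedge\Diamond_i^{\ge1}\phi).
\]
So each of the three languages translates into the next. In $\La(\wb)$ we write $\Box_i\phi$ for $\phi\wedge\wb_i\phi$, and $\Diamond_i$ for the dual.

Standard modal logic, and hence contingency logic, is decidable over every hierarchy. Indeed, a $P$-model can be filtrated to a finite $P$-model by letting $R_i$ relate the worlds which agree on all subformulas $\Box_j\psi$ with $j\ge i$.

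Although $\wb$ is not definable from $\wnc$ over $\mathcal{S}5$-models, it is almost definable~\cite[Prop.~3]{Fan26}: on all models,
\[
\neg\wnc_i q\to(\wb_i\chi\leftrightarrow B_i\chi),\qquad\text{where }B_i\chi:=\wnc_i\chi\wedge\wnc_i(q\to\chi).
\]
This lets us write our undecidability proofs in $\La(\wb)$. The next lemma applies to models with any finite family of relations. A \emph{tripling} of $\M$ is a model on $W\times\{0,1,2\}$ in which $(w,a)R_i(v,b)$ iff $wR_iv$.

\begin{lemma}\label{lem.translation}
From $\phi\in\La(\wb)$ and a new variable $r$, one can compute $\phi^\dagger\in\La(\wnc)$ with the following properties.
\begin{itemize}
\item[(1)] Every reflexive $\M$ has a tripling $\M'$, with $r$ true exactly on $W\times\{0\}$, such that $\M,w\vDash\phi$ implies $\M',(w,0)\vDash\phi^\dagger$. One $\M'$ serves for any finite set of formulas.
\item[(2)] If $\phi^\dagger$ is true at $w$ in any model, then $w\in V(r)$, and $\phi$ is true at $w$ in the restriction of that model to $V(r)$.
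\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be another new variable. Let $t$ fix variables, commute with the Boolean connectives, and send $\wb_i\psi$ to $B_i(r\to t(\psi))$. Put
\[
\gamma_0=\bigwedge_i\neg\wnc_iq,\qquad
\gamma_{h+1}=\gamma_0\wedge\bigwedge_iB_i(r\to\gamma_h),\qquad
\phi^\dagger=r\wedge\gamma_n\wedge t(\phi),
\]
where $n$ is the modal depth of $\phi$. Wherever $\gamma_0$ holds, $B_i$ agrees with $\wb_i$. By induction, at an $r$-world satisfying $\gamma_h$, and for $\psi$ of depth at most $h$, the formula $t(\psi)$ is true iff $\psi$ is true in the restriction. This gives (2). For (1), make $q$ true exactly on $W\times\{1\}$ and copy the valuation of $\M$ to $W\times\{0\}$. Then all $\gamma_h$ hold at all $r$-worlds.
\end{proof}

Tripling and restriction preserve finiteness, reflexivity, transitivity and Euclideanity. They also preserve inclusions and intersections of relations.

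\begin{definition}
Write $\dn g=\{i\in P\mid i\le g\}$. Let $g_0,g_1\in P$ and $D=\dn g_0\cap\dn g_1$. The pair $(g_0,g_1)$ is \emph{critical} if, for each $e\in\{0,1\}$, there is $a_e\le g_e$ which is neither a member nor an upper bound of $D$. It is \emph{linked} if there is a path from $g_0$ to $g_1$ in $P\setminus D$ whose consecutive members are comparable.
\end{definition}

The smallest hierarchy with a critical pair is the fence
\[
\mathsf{M}:\qquad a_0<g_0>b<g_1>a_1.
\]
Here the pair is not linked. It becomes linked if we add an agent above $a_0$ and $a_1$, or an agent above all five.

\section{Undecidability}\label{sec.undec}

We use deterministic two-counter machines, started with both counters at zero, with two halting states \emph{accept} and \emph{reject}. Every other state has either one transition $\mathrm{inc}(c)$, or two transitions $\mathrm{dec}(c)$ and $\mathrm{zero}(c)$, for a counter $c\in\{1,2\}$. These machines simulate Turing machines~\cite{Minsky67}, so no decidable set separates the accepting machines from the rejecting ones.

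Define
\[
\Match_i(\alpha,\beta):=(\alpha\to\Diamond_i\beta\wedge\wb_i\neg\alpha)\wedge(\beta\to\Diamond_i\alpha\wedge\wb_i\neg\beta).
\]
If $i\le g$ and this formula holds throughout an $R_g$-class, then the class has equally many $\alpha$-worlds and $\beta$-worlds.

\begin{proposition}\label{prop.undec}
If $P$ has a linked critical pair, then validity in $\La(\wnc)$ is undecidable. If $P$ has a critical pair, then global consequence in $\La(\wnc)$ is undecidable. Both claims also hold over finite $P$-models.
\end{proposition}

\begin{proof}
Let $g_e,a_e,D$ be as in the definition. Choose $b_e\in D$ with $b_e\not\le a_e$, and choose $b_0=b_1$ if possible. If this is impossible, then $b_0\le a_1$ and $b_1\le a_0$, so $b_0$ and $b_1$ are incomparable.

Suppose first that the pair is linked. Take a shortest path in $P\setminus D$ from $\dn g_0$ to $\dn g_1$. Only its first member is below $g_0$, and only its last member is below $g_1$. It never goes twice in succession in the same direction. So it has the form
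\[
d_0<f_1>d_1<f_2>\cdots<f_k>d_k\qquad(k\ge1).
\]
Moreover, no member of $\dn g_0\setminus D$ is below $f_h$ for $h\ge2$.

\medskip\noindent\emph{The formula.}
Given a machine, we use a variable for each state, a variable marking \emph{leaders}, and variables $\pi_0$, $t_{e,c}$, $z_c$, $u_e$. Put $\pi_1=\neg\pi_0$. A world satisfying $\pi_e$ has \emph{phase} $e$. Let $\theta\in\La(\wb)$ say that, if the current world $x$ is a leader of phase $e$, then the following hold, for both counters $c$ and both $e'\in\{0,1\}$.
\begin{itemize}
\item[(C1)] $x$ has exactly one state, and it is not \emph{reject}.
\item[(C2)] For $g\in\{g_0,g_1\}$, $x$ is the only leader of phase $e$ in $R_g(x)$. Every $(\pi_e\wedge t_{e',c})$-world in $R_g(x)$ is $R_{b_{e'}}$-related to a leader of phase $e$.
\item[(C3)] If $b_0=b_1$, then $t_{0,c}\leftrightarrow t_{1,c}$ holds throughout $R_{g_0}(x)$. Otherwise $\Match_{b_{1-e'}}(\pi_e\wedge t_{e',c},\,\pi_e\wedge z_c)$ holds throughout $R_{g_0}(x)$.
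\end{itemize}
Unless the state of $x$ is \emph{accept}, $\theta$ also requires the following.
\begin{itemize}
\item[(C4)] If $e=0$, then $R_{d_0}(x)$ contains a leader of phase $1$. If $e=1$, then each $R_{d_h}(x)$ with $h\ge1$ contains a leader of phase $0$, and each $R_{f_h}(x)$ with $h\ge2$ contains exactly one.
\item[(C5)] There is a transition from the state of $x$ such that, within $R_{g_e}(x)$:
\begin{itemize}
\item every leader of phase $1-e$ has the target state;
\item $\Match_{a_e}(\pi_e\wedge t_{e,c}\wedge\neg u_e,\ \pi_{1-e}\wedge t_{e,c}\wedge\neg u_e)$ holds everywhere;
\item the number of $(\pi_e\wedge t_{e,c}\wedge u_e)$-worlds is $1$ if the transition is $\mathrm{dec}(c)$, and $0$ otherwise;
\item the number of $(\pi_{1-e}\wedge t_{e,c}\wedge u_e)$-worlds is $1$ if the transition is $\mathrm{inc}(c)$, and $0$ otherwise;
\item if the transition is $\mathrm{zero}(c)$, there is no $(\pi_e\wedge t_{e,c})$-world.
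\end{itemize}
\end{itemize}
All this is expressible, since $\Diamond_g(\alpha\wedge\wb_g\neg\alpha)$ says that the $R_g$-class has exactly one $\alpha$-world. Let $\iota$ say that the current world is a leader of phase $0$ in the initial state, whose $R_{g_0}$-class has no $(\pi_0\wedge t_{0,c})$-world for either $c$. Put $\phi=\iota\wedge\Box_{f_1}\theta$.

\medskip\noindent\emph{If the machine rejects, then $\phi$ is unsatisfiable.}
Let $x$ be a leader of phase $e$ satisfying $\theta$. By (C2), the classes $R_{g_0}(x)$ and $R_{g_1}(x)$ have the same $(\pi_e\wedge t_{e',c})$-worlds, namely those in $R_{b_{e'}}(x)$. By (C3), their number does not depend on $e'$. Take this number as the value of counter $c$ at $x$.

Suppose that the state of $x$ is not \emph{accept}. Then (C4) gives a leader $x'$ of phase $1-e$ in $R_{g_e}(x)\cap R_{f_1}(x)$. For $e=0$, this is because $d_0\le g_0,f_1$. For $e=1$, the leaders in $R_{d_{h-1}}(x)$ and $R_{d_h}(x)$ coincide for $h\ge 2$, as both lie in $R_{f_h}(x)$; and $d_1\le f_1$, $d_k\le g_1$. If $x'$ satisfies $\theta$ and the counters at $x$ are finite, then by (C5) $x'$ carries the next configuration of the machine.

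Starting at a world satisfying $\phi$, we can therefore follow the whole computation inside one $R_{f_1}$-class. Reaching \emph{reject} contradicts (C1).

\medskip\noindent\emph{If the machine accepts, then $\phi$ has a finite model.}
We build a graph with edges labelled by agents. Then $R_i$ will be the equivalence relation generated by the edges with labels $\le i$, so that we obtain a $P$-model.

The $n$th configuration gives a set $C_n$ of worlds of phase $n\bmod2$. It has one leader $x_n$, which carries the state. For each unit of counter $c$, it also has the following worlds.
\begin{itemize}
\item If $b_0=b_1$: one world satisfying $t_{0,c}$ and $t_{1,c}$, with a $b_0$-edge to $x_n$.
\item Otherwise: three worlds $y_0,y_1,z$, satisfying $t_{0,c},t_{1,c},z_c$ respectively. Each $y_{e'}$ has a $b_{e'}$-edge to $x_n$ and a $b_{1-e'}$-edge to $z$.
\end{itemize}
For the step from $C_n$ to $C_{n+1}$, let $e=n\bmod 2$. Pair their $t_{e,c}$-worlds by $a_e$-edges, and mark with $u_e$ the world left over, if there is one. Join $x_n$ to $x_{n+1}$ by a $d_0$-edge if $e=0$, and by edges labelled $d_1,\dots,d_k$ if $e=1$.

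No edge of a step of parity $1-e$ has a label $\le g_e$. So the $R_{g_e}$-classes are the sets $C_n\cup C_{n+1}$ with $n\equiv e\pmod 2$, possibly together with the first or the last $C_n$ alone. This gives (C2). For $h\ge2$, no edge of an even step has a label $\le f_h$, which gives (C4).

If $b_0\ne b_1$, the $R_{b_{1-e'}}$-class of $y_{e'}$ is $\{y_{e'},z\}$, because $b_0,b_1$ are incomparable and all other labels lie outside $D$. This gives (C3). Finally, neither $b_e$ nor $a_{1-e}$ is below $a_e$. Hence the $R_{a_e}$-class of a paired $t_{e,c}$-world consists of that world, its partner, and their $z$-worlds if present. This gives (C5). Thus $\theta$ holds everywhere, and $\phi$ holds at $x_0$.

\medskip
By Lemma~\ref{lem.translation}, $\phi^\dagger$ has a finite $P$-model if the machine accepts, and no $P$-model if it rejects. This proves the first claim.

For an arbitrary critical pair, replace (C4) by the requirement that $R_{g_e}(x)$ contains a leader of phase $1-e$. In the model, replace the $d$-edges of a step of parity $e$ by one $g_e$-edge. The same argument shows that some finite model makes $\theta$ true everywhere and $\iota$ true somewhere if the machine accepts, and that no model does so if it rejects. By Lemma~\ref{lem.translation}, the same holds for $r\to\theta^\dagger$ and $\iota^\dagger$.
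\end{proof}

\section{Counting Systems}\label{sec.systems}

In the preceding proof, two incomparable agents can both compare the size of one class with the sizes of other classes. We now show that, when nothing of this kind occurs, the possible numbers of classes can be computed.

Let $\Ni=\mathbb{N}\cup\{\infty\}$. Call a subset of $\Ni^d$ \emph{semilinear} if it is definable in Presburger arithmetic when $n$ is coded by $(n,0)$ and $\infty$ by $(0,1)$. These sets include the graph of addition. They are effectively closed under Boolean operations, products and projections, and their emptiness is decidable.

\begin{lemma}\label{lem.sums}
If $S\subseteq\Ni^d$ is semilinear, then so is, effectively, the set of sums of countable (possibly finite or empty) families of vectors from $S$.
\end{lemma}

\begin{proof}
The Presburger definable sets are effectively the finite unions of sets $b+\mathbb{N}p_1+\dots+\mathbb{N}p_l$~\cite{GS66}. Such a set generates the monoid $\{0\}\cup(b+\mathbb{N}b+\mathbb{N}p_1+\dots+\mathbb{N}p_l)$, and a union generates the sum of the monoids. Apply this to the code of $S$, and decode $(n,m)$ as $\infty$ when $m>0$. It follows that the set of finite sums is semilinear.

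Now let $J$ be the set of infinite coordinates of a vector $v$. Then $v$ is a countable sum iff there is a finite sum $u$ which agrees with $v$ outside $J$ and such that, for each $j\in J$, either $u_j=\infty$ or some vector of $S$ is positive at $j$ and zero outside $J$. For `only if', add up the finitely many summands which are not zero outside $J$. For `if', add to $u$ infinitely many copies of the vectors in question. This condition is Presburger definable.
\end{proof}

\begin{definition}
Let $(Q,\preceq)$ be a finite poset, whose members are called \emph{sorts}. A \emph{diagram} consists of disjoint countable sets $X_\sigma$ for $\sigma\in Q$, possibly empty, and commuting maps $X_\sigma\to X_\tau$ for $\sigma\prec\tau$. An element \emph{lies in} itself and in each of its images.

Let $M=\{0,\dots,k\}^I$ with $I$ finite and addition truncated at $k$. Given a \emph{weight} $\omega(u)\in M$ for each element $u$, the \emph{total} $\Omega(u)$ is the sum of the weights of all elements lying in $u$. The \emph{colour} of $u$ is $(\omega(u),\Omega(u))$.

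A \emph{counting system} specifies $Q$, $M$, and a set of permitted colours for each sort. A \emph{solution} is a weighted diagram using only permitted colours. Its \emph{count vector} lists the number of elements of each sort and colour. The \emph{spectrum} is the set of count vectors of solutions.
\end{definition}

\begin{definition}
Two sorts \emph{cross} if they are incomparable and have a common lower bound. Let $N(\sigma)$ be the set of sorts which are above both $\sigma$ and some sort crossing $\sigma$. We call $Q$ \emph{untangled} if, for every $\sigma$, any two members of $N(\sigma)$ have a common lower bound strictly above $\sigma$.
\end{definition}

\begin{proposition}\label{prop.spectrum}
The spectrum of a counting system over an untangled poset is effectively semilinear.
\end{proposition}

\begin{proof}
The \emph{excess} of $Q$ is $\sum_\sigma(n_\sigma-1)$, where $n_\sigma$ is the number of maximal sorts $\succeq\sigma$. We use induction on the height of $Q$, and for a fixed height on the excess. The empty poset is trivial.

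Suppose that the excess is $0$. Then $Q$ is a disjoint union of posets with greatest elements, and its spectrum is the product of theirs. So assume that $Q$ has a greatest element $\mu$. The poset $Q\setminus\{\mu\}$ is untangled and has smaller height. A solution with $|X_\mu|=1$ is a solution over $Q\setminus\{\mu\}$ together with one element of permitted colour. The total of that element is a Presburger definable function of its weight and the count vector of the rest. So the count vectors of these solutions form a semilinear set. Arbitrary solutions are countable disjoint unions of these, and Lemma~\ref{lem.sums} applies.

Suppose that the excess is positive. Choose $\sigma$ maximal with $n_\sigma\ge2$. Every sort strictly above $\sigma$ is below exactly one maximal sort. Since $Q$ is untangled, all members of $N(\sigma)$ are below the same one. Hence there is a maximal $\mu\succ\sigma$ such that the upward closed set
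\[
U=\{\rho\mid\sigma\prec\rho\preceq\mu\}
\]
is disjoint from $N(\sigma)$. Call $(\tau,\rho)$ \emph{deleted} if $\tau\preceq\sigma$ and $\rho\in U$. For $\tau\preceq\delta\preceq\rho$ we have:
\begin{center}
$(\ast)$\quad $(\tau,\rho)$ is deleted iff $(\tau,\delta)$ or $(\delta,\rho)$ is deleted.
\end{center}
The `if' part is immediate. For `only if', note that $\delta$ does not cross $\sigma$, as $\rho\notin N(\sigma)$. So $\delta\preceq\sigma$ or $\delta\in U$.

Form $Q'$ by removing the deleted pairs from the order and adding a new minimal sort $\sigma'$, whose strict upper bounds are the members of $U$. By $(\ast)$ this is a poset. It has the same maximal sorts as $Q$, no greater height, and smaller excess.

It is also untangled. The sort $\sigma'$ crosses nothing, and a deleted pair has no common lower bound in $Q'$. So sorts which cross in $Q'$ cross in $Q$, and the sets $N(\tau)$ can only shrink. If $\alpha,\beta\in N(\tau)$ in $Q'$, choose $\delta$ with $\tau\prec\delta\preceq\alpha,\beta$ in $Q$. By $(\ast)$, these relations hold in $Q'$.

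Permit all colours at $\sigma'$. Call a solution over $Q'$ \emph{balanced} if, for each $a\in M$, it has as many $\sigma$-elements of total $a$ as $\sigma'$-elements of weight $a$. A solution over $Q$ gives a balanced one: let $X_{\sigma'}$ be a copy of $X_\sigma$, with the old totals as weights. Conversely, in a balanced solution choose a bijection $X_\sigma\to X_{\sigma'}$ taking totals to weights. For a deleted pair $(\tau,\rho)$ use the map
\[
X_\tau\to X_\sigma\to X_{\sigma'}\to X_\rho.
\]
All maps commute, by $(\ast)$.

Neither passage changes any total. Indeed, the elements of sorts $\preceq\sigma$ lying in an element of sort $\rho\in U$ are partitioned according to their images in $X_\sigma$. So the spectrum over $Q$ is a projection of the set of count vectors of balanced solutions, which is semilinear by the induction hypothesis.
\end{proof}

\section{Decidability}\label{sec.dec}

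Until Thm.~\ref{thm.main}, assume that $P$ has no linked critical pair. Since $P$ may still have critical pairs, we cannot simply take the agents as sorts. Instead we unravel a model to a bounded depth and give each new piece its own sorts. The strategy is to obtain
\[
\phi\text{ is satisfiable}\iff\text{a system over an untangled }Q_n\text{ has a suitable solution},
\]
where $n$ is the modal depth of $\phi$.

\subsection{The shape of the hierarchy}

Let $L$ consist of $0=\emptyset$ and all intersections of one or more sets $\dn i$, ordered by inclusion. We identify $i$ with $\dn i$ and write $\wedge$ for intersection. The maximal members of $L$ are the maximal agents. For $x\in L$, let $T_x$ be the set of maximal agents $\ge x$.

For $c\in L$, let $E(c)$ be the set of all $x>c$ such that some member of $L$ below $x$ is incomparable with $c$. Write $x\approx_c y$ if $x$ and $y$ are connected in the comparability graph of $\{z\in L\mid z>c\}$.

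\begin{lemma}\label{lem.shape}\
\begin{itemize}
\item[(1)] There is a tree $T$ on the maximal agents in which every $T_x$ is connected.
\item[(2)] If $x,y\in E(c)$ and $x\approx_cy$, then $x\wedge y>c$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) We use the fact that a $\beta$-acyclic hypergraph has a join tree~\cite{BFMY83,Fagin83}. For the sets $\dn m$ with $m$ maximal, it gives the following alternative. Either some tree makes $T_i$ connected for all $i\in P$, or there is a cyclic sequence $m_1,i_1,\dots,m_k,i_k$, with $k\ge3$ and distinct maximal agents $m_h$, in which $i_h$ is below $m_h$ and $m_{h+1}$ and below no other $m_l$.

In the second case $(m_1,m_2)$ is critical: the agents $i_k$ and $i_2$ are not common lower bounds of the pair, and neither is above the common lower bound $i_1$. The path $m_2,i_2,\dots,m_k,i_k,m_1$ links the pair. So the first case holds. Every $T_x$ is an intersection of subtrees $T_i$, and thus is connected.

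(2) Suppose that $x\wedge y=c$. Let $m_0,\dots,m_r$ be a shortest path in $T$ from $T_x$ to $T_y$, where possibly $r=0$, and put $s_h=m_{h-1}\wedge m_h$. As $z$ runs along a path witnessing $x\approx_cy$, consecutive subtrees $T_z$ intersect. So each edge $m_{h-1}m_h$ lies in one of them, and $s_h>c$.

Take $u\le x$ incomparable with $c$, and an agent $a_0\in u\setminus c$. Then $a_0\le x$, $a_0\not\le y$ and $c\not\le a_0$. Choose $a_1\le y$ symmetrically. Since $x$ and $y$ are intersections of agents, there are agents $g_0\ge x$ and $g_1\ge y$ with $a_1\not\le g_0$ and $a_0\not\le g_1$. Any such pair is critical, as $D=g_0\wedge g_1$ includes $c$.

We can choose the pair so that no $s_h$ is included in $D$. To see this, let $r\ge1$ and $s=s_1\wedge\dots\wedge s_r$. For any $g_0\ge x$ and $g_1\ge y$, the subtree $T_D$ meets both $T_x$ and $T_y$, so $D\le s$. We are done unless $s$ is one of the $s_h$. In that case $s>c$, so by symmetry we may assume $s\not\le y$. If $a_0\in s$, then already $s\not\le D$. If $a_0\notin s$, replace $g_1$ by an agent above $y$ but not above $s$. We still have $a_0\not\le g_1$, because $a_0\le g_0$ and $D\le s$.

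Now pick $i_h\in s_h\setminus D$. The path $g_0,a_0,m_0,i_1,m_1,\dots,i_r,m_r,a_1,g_1$ avoids $D$. So the critical pair is linked: a contradiction.
\end{proof}

\subsection{Unravelling the sorts}

We construct finite sets $Q$ of sorts, with a \emph{level} map $\ell:Q\to L$ and two partial orders, $\le$ and an extension $\preceq$ of it. The order $\le$ will describe inclusion of classes. The order $\preceq$ will in addition count a new piece as lying in the older classes around its place of attachment. It is this addition which removes the effect of unlinked critical pairs. Crossing and the sets $N(\gamma)$ always refer to $\preceq$.

Let $T^\tau$ be the set of maximal agents which are levels of sorts $\ge\tau$. Call $\tau$ \emph{complete} if $T^\tau=T_{\ell\tau}$. We maintain five conditions.
\begin{itemize}
\item[(I1)] $T^\tau$ is a nonempty subtree of $T$, and $\ell$ is an isomorphism from the sorts $\ge\tau$, ordered by $\le$, onto $\{x\in L\mid\ell\tau\le x\le m\text{ for some }m\in T^\tau\}$.
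\item[(I2)] If $\tau$ is incomplete and $\rho\preceq\tau$, then $\rho\le\tau$.
\item[(I3)] If $\tau,\tau'>\gamma$ are incomplete, then $\ell\tau\approx_{\ell\gamma}\ell\tau'$.
\item[(I4)] If $\tau>\gamma$ is incomplete, $\beta\in N(\gamma)$ and $\tau\not\prec\beta$, then there is $\beta^*$ with $\gamma<\beta^*\preceq\beta$, $\ell\beta^*\in E(\ell\gamma)$ and $\ell\beta^*\approx_{\ell\gamma}\ell\tau$.
\item[(I5)] $(Q,\preceq)$ is untangled.
\end{itemize}
By (I1), if $\rho\le\tau$ and $\tau$ is incomplete, then $\rho$ is incomplete.

We start with $Q_0=\{x\in L\mid x\le m_0\}$, for any maximal agent $m_0$. Here $\ell$ is the identity and both orders are that of $L$. Conditions (I1)--(I4) are immediate, with $\beta^*=\beta$. Condition (I5) follows from Lemma~\ref{lem.shape}(2).

\begin{definition}[Extension]
Let $\sigma$ be $\le$-maximal among the incomplete sorts, and put $s=\ell\sigma$. Choose an edge $m'm$ of $T$ with $m'\in T^\sigma$ and $m\in T_s\setminus T^\sigma$. For each $x\le m$ in $L$, add a \emph{fresh} sort $\hat x$ of level $x$. On the fresh sorts both orders are that of $L$. For an old sort $\tau$, let
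\[
\begin{array}{lll}
\tau<\hat x\text{, and also }\tau\prec\hat x & \iff & \tau\le\sigma,\ \ell\tau\le x\text{ and }x\not\le s,\\
\hat x\prec\tau & \iff & \sigma\prec\tau.
\end{array}
\]
No fresh sort is $\le$ an old one.
\end{definition}

Note that $s=m\wedge m'$. Indeed, the sort of level $m\wedge m'$ above $\sigma$ is incomplete, so it is $\sigma$. By (I2), the two orders agree below $\sigma$. It follows directly that both extended relations are partial orders, and that they agree below $\hat m$.

\begin{lemma}\label{lem.extension}
Extension preserves (I1)--(I5).
\end{lemma}

\begin{proof}
(I1). Only old sorts $\tau\le\sigma$ need attention. Before the extension, $m'\in T^\tau$ and $m\notin T^\tau$, by (I1). So the path in $T$ from any member of $T^\tau$ to $m$ passes through $m'$. Hence a level $x$ with $\ell\tau\le x\le m$ already occurred above $\tau$ iff $x\le m\wedge m'=s$, and then its sort is $\le\sigma$. The fresh sorts above $\tau$ supply exactly the other such levels, in the right order, and $T^\tau$ gains the vertex $m$.

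(I2). This is clear for fresh sorts. An old sort $\tau$ acquires new $\preceq$-predecessors only if $\sigma\prec\tau$. Such a $\tau$ is complete, by (I2) and the choice of $\sigma$.

Write $N$ for the old sets and $N'$ for the new ones. We make three observations.
\begin{itemize}
\item[(A)] \emph{If $\beta\in N'(\gamma)$ is fresh, then $\gamma<\beta$ and $\ell\beta\in E(\ell\gamma)$.}

The orders agree below $\beta$. Apply (I1) at a common lower bound of $\gamma$ and the sort crossing it.
\item[(B)] \emph{If $\beta,\gamma$ are old and $\beta\in N'(\gamma)\setminus N(\gamma)$, then $\hat m\prec\beta$ and $\hat m\in N'(\gamma)$.}

Two old sorts with a fresh common lower bound already had the common lower bound $\sigma$. So the sort $\delta\preceq\beta$ crossing $\gamma$ is fresh, whence $\hat m\prec\beta$. Since $\delta\not\prec\gamma$, we have $\sigma\not\prec\gamma$. Thus a common lower bound of $\gamma$ and $\delta$ is old and $\le\sigma$. If $\gamma\not\le\sigma$, then $\gamma$ crosses $\sigma$, and $\beta\in N(\gamma)$. Hence $\gamma\le\sigma$, and $\hat m$ is above both $\gamma$ and $\delta$.
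\item[(C)] \emph{If $\gamma<\hat m$, and $\tau>\gamma$ is incomplete, then $\ell\tau\approx_{\ell\gamma}m$.}

This is clear if $\tau$ is fresh. Otherwise $\gamma$ is old, and $\gamma<\sigma$ by the choice of $\sigma$. The old (I3) gives $\ell\tau\approx_{\ell\gamma}s\approx_{\ell\gamma}m$.
\end{itemize}

(I3). If $\gamma<\hat m$, use (C). Otherwise no fresh sort is $>\gamma$, and the old (I3) applies.

(I4). If $\beta$ is fresh, take $\beta^*=\beta$, using (A) and (C). Let $\beta$ be old. Then $\gamma$ is old, for otherwise $\tau$ would be fresh and $\tau\prec\beta$. If $\beta\notin N(\gamma)$, take $\beta^*=\hat m$, using (A)--(C). If $\beta\in N(\gamma)$ and $\tau$ is old, use the old (I4). If $\beta\in N(\gamma)$ and $\tau$ is fresh, then $\sigma\not\prec\beta$, so $\gamma<\sigma$. Apply the old (I4) with $\sigma$ in place of $\tau$, and note that $s\approx_{\ell\gamma}m\approx_{\ell\gamma}\ell\tau$.

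(I5). Let $\alpha,\beta\in N'(\gamma)$. We consider four cases.
\begin{itemize}
\item Both are fresh. By (A) and Lemma~\ref{lem.shape}(2), $\ell\alpha\wedge\ell\beta>\ell\gamma$. Then (I1) at $\gamma$ provides the required lower bound.
\item $\alpha$ is fresh and $\beta$ is old. If $\sigma\prec\beta$, then $\alpha$ itself will do. Otherwise $\gamma<\sigma$, and $\beta\in N(\gamma)$ by (B). The old (I4) gives $\beta^*\preceq\beta$ with $\gamma<\beta^*$, $\ell\beta^*\in E(\ell\gamma)$ and $\ell\beta^*\approx_{\ell\gamma}s\approx_{\ell\gamma}\ell\alpha$. Argue as in the first case with $\alpha$ and $\beta^*$.
\item $\alpha,\beta,\gamma$ are old. If $\alpha,\beta\in N(\gamma)$, use the old (I5). Otherwise (B) lets us replace at least one of them by the smaller sort $\hat m\in N'(\gamma)$, and an earlier case applies.
\item $\alpha,\beta$ are old and $\gamma$ is fresh. Then $\hat m$ will do, unless $\gamma=\hat m$. A sort crossing $\hat m$ is old and crosses $\sigma$. So in the remaining case $\alpha,\beta\in N(\sigma)$. They have an old common lower bound $\succ\sigma$, and it is $\succ\hat m$.\qedhere
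\end{itemize}
\end{proof}

Any sort $\tau$ can be made complete by finitely many extensions at sorts $\sigma\ge\tau$, since each of them enlarges $T^\tau$. Obtain $Q_{h+1}$ from $Q_h$ by making all sorts of level $0$ in $Q_h$ complete. Each $Q_h$ is computable, and is downward closed under $\le$ in all later stages.

\subsection{The reduction}

\begin{proposition}\label{prop.dec}
If $P$ has no linked critical pair, then satisfiability in $\La(\#)$ is decidable, both over all $P$-models and over finite $P$-models.
\end{proposition}

\begin{proof}
Let $\phi$ have modal depth $n$, and let $k\ge1$ bound its grades. A \emph{type} is a set of subformulas of $\phi$ which respects the Boolean connectives. We define a counting system over $(Q_n,\preceq)$.

Call the elements of level $0$ \emph{points}. The \emph{members} of an element $u$ of sort $\rho$ are the points which lie in $u$ and have sorts $\le\rho$. Let $M=\{0,\dots,k\}^I$, where $I$ is the set of pairs of a sort of level $0$ and a type. A point of sort $\tau$ must have as its weight the unit vector at some $(\tau,t)$, and $t$ is then its type. All other elements must have weight $0$. Thus the total of an element determines how many members of each type it has, counted up to $k$. We can therefore impose the following by permitted colours.
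\begin{itemize}
\item[$(\star)$] If $u$ has level $i\in P$, then a subformula $\Diamond_i^{\ge l}\psi$ belongs to the type of a member of $u$ iff at least $l$ members of $u$ have $\psi$ in their types.
\end{itemize}
We claim that $\phi$ has a (finite) model iff the system has a (finite) solution in which some point of the sort $0\in Q_0$ has $\phi$ in its type. The latter is decidable, by Lemma~\ref{lem.extension} and Prop.~\ref{prop.spectrum}.

Suppose that there is such a solution. Take its points as worlds, with the valuation given by their types. Let $R_i$ be the least equivalence relation which relates any two members of an element whose level is an agent $j\le i$. This is a $P$-model.

Let $w$ be a member of $u$, of level $i$. If $w$ is also a member of $u'$, of level $j\le i$, then by (I1) the sort of $u'$ is $\le$ that of $u$, and $u'$ lies in $u$. So all members of $u'$ are members of $u$. It follows that $R_i(w)$ is exactly the set of members of $u$. If the sort of $w$ is in $Q_h$ with $h<n$, then such a $u$ exists for every $i$, and the sorts of $u$ and its members are in $Q_{h+1}$. By $(\star)$ and induction, a subformula of depth at most $n-h$ is true at a point with sort in $Q_h$ iff it belongs to its type. Hence $\phi$ is satisfied.

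Conversely, let $\M,w_0\vDash\phi$. By the L\"owenheim--Skolem theorem we may assume that $\M$ is countable. For $x\in L$, let $R_x$ be the least equivalence relation including all $R_i$ with $i\in x$. In particular, $R_0$ is the identity. Following the construction of $Q_n$, we build a diagram in which each element $u$ of level $x$ represents an $R_x$-class $\|u\|$, subject to the following.
\begin{itemize}
\item[$(\heartsuit)$] Let $u$ have sort $\rho$ and let $y\le\ell\rho$. The elements of level $y$ which lie in $u$ and have sorts $\le\rho$ represent bijectively the $R_y$-classes included in $\|u\|$.
\end{itemize}
For $Q_0$, take the classes included in $R_{m_0}(w_0)$, with the maps given by inclusion.

Consider an extension with data $\sigma,s,m$. Let $X_{\hat x}$ consist of the pairs $(u,C)$, where $u\in X_\sigma$ and $C$ is an $R_x$-class inside the $R_m$-class which includes $\|u\|$. We omit the pairs with $x\le s$ and $C\subseteq\|u\|$. The pair $(u,C)$ represents $C$. The new maps are as follows.
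\begin{itemize}
\item From fresh to fresh sorts, $(u,C)$ goes to $(u,C')$ with $C\subseteq C'$.
\item From old to fresh sorts, an element $v$ lying in $u\in X_\sigma$ goes to $(u,C)$ with $\|v\|\subseteq C$.
\item From fresh to old sorts, $(u,C)$ goes to the image of $u$.
\end{itemize}
These maps commute, by $(\heartsuit)$ for the old diagram.

To check $(\heartsuit)$ for $(u,C)\in X_{\hat x}$, let $C'\subseteq C$ be an $R_y$-class with $y\le x$. If $y\le s$ and $C'\subseteq\|u\|$, then $x\not\le s$, since $(u,C)$ was not omitted. In this case $C'$ has exactly one representative, an old one, by $(\heartsuit)$ for $u$. Otherwise its only representative is $(u,C')$. For old elements $(\heartsuit)$ is unaffected.

Finally, give each point the type of the world which it represents. Then $(\heartsuit)$ with $y=0$ yields $(\star)$. Both constructions preserve finiteness.
\end{proof}

We now drop the assumption on $P$ and collect the results.

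\begin{theorem}\label{thm.main}
Let $P$ be any hierarchy, and let $\La$ be $\La(\wnc)$, $\La(\wb)$ or $\La(\#)$.
\begin{itemize}
\item[(1)] Validity in $\La$ over $P$-models is decidable iff $P$ has no linked critical pair.
\item[(2)] Global consequence in $\La$ over $P$-models is decidable iff $P$ has no critical pair.
\end{itemize}
Both statements also hold over finite $P$-models.
\end{theorem}

\begin{proof}
By the translations between the languages and Props.~\ref{prop.undec} and~\ref{prop.dec}, only the `if' part of (2) remains. Add a new greatest agent $\top$ to $P$. This creates no critical pair, since comparable agents never form one. Now $\psi$ is a global consequence of $\theta$ over (finite) $P$-models iff $\Box_\top\theta\to\psi$ is valid over the (finite) models of the new hierarchy. Apply~(1).
\end{proof}

\begin{corollary}\
\begin{itemize}
\item[(1)] Validity in $\La(\#)$ is decidable for every hierarchy with at most five agents. For some hierarchy with six agents, validity in $\La(\wnc)$ is undecidable.
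\item[(2)] For the fence $\mathsf{M}$, validity in $\La(\wnc)$ is decidable and global consequence is not.
\item[(3)] If $P$ has a linked critical pair, then there is no computable reduction of strong contingency logic over $P$ to contingency logic over $P$. Moreover, the $\La(\wnc)$-formulas valid on finite $P$-models are not recursively enumerable.
\end{itemize}
\end{corollary}

\begin{proof}
A linked critical pair yields six distinct agents $g_0,g_1,a_0,a_1,b_0,f_1$, as in Prop.~\ref{prop.undec}. With the examples in Section~\ref{sec.syntax}, this gives (1) and (2). For (3), recall that contingency logic over $P$ is decidable, and note that the formulas with finite countermodels are recursively enumerable.
\end{proof}

\section{Distributed Knowledge}\label{sec.groups}

In this section a frame has relations $R_1,\dots,R_n$, which need not be equivalence relations. The language $\La_n^D(\wnc)$ has an operator $\wnc_G$ for each nonempty $G\subseteq\{1,\dots,n\}$, interpreted by $R_G=\bigcap_{i\in G}R_i$. We write $ij$ for $\{i,j\}$. As Prop.~\ref{prop.undec} used symmetry, we need a different encoding.

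\begin{proposition}\label{prop.groups}
Let $n\ge3$, and let $\mathfrak{C}$ be a class of frames containing all finite frames with $n$ equivalence relations. Suppose that in each frame of $\mathfrak{C}$ all relations are transitive or all are Euclidean. Then validity in $\La_n^D(\wnc)$ over $\mathfrak{C}$ is undecidable.
\end{proposition}

\begin{proof}
No decidable set separates the finite sets of Wang tiles which tile the plane periodically from those which do not tile it~\cite{GK72}. By Lemma~\ref{lem.translation}, it suffices to construct a formula in the operators $\wb_G$ which has a finite $\mathcal{S}5$-model in the first case, and no transitive or Euclidean model in the second. We use only agents $1,2,3$ and groups of size at most two. Any further agents may be given the identity relation.

For $N$ a positive multiple of $4$, colour the vertices of the $N\times N$ toroidal grid alternately $1$ and $2$. The frame $\mathcal{F}_N$ has as worlds the pairs $(e,F)$, where $e$ is an edge and $F$ is either a square adjacent to $e$ or the symbol $*$. For $i=1,2$, two worlds are $R_i$-related if their edges have the same end of colour $i$. They are $R_3$-related if they have the same second component.

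Call the worlds of $\mathcal{F}_4$ \emph{positions}, and those of the form $(e,*)$ \emph{starred}. A pair $(G,t)$ of a group and a position is \emph{bounded} unless $G=\{3\}$ and $t$ is starred. Take a variable for each position and each tile. Let $\theta$ say that the current world has exactly one position $t$ and exactly one tile, and that the following hold.
\begin{itemize}
\item If $(G,t)$ is bounded, then no other $R_G$-successor has position $t$, and every position in $R_G(t)\setminus\{t\}$ occurs at some $R_G$-successor.
\item If $t=(e,F)$ is not starred, then all other $R_3$-successors carry the current tile. If $F'$ is the other square at $e$, then all $R_{12}$-successors with position $(e,F')$ carry a tile which fits the current tile along $e$.
\end{itemize}
Keep the abbreviation $\Box_i\chi=\chi\wedge\wb_i\chi$, and put $\Box\chi=\Box_1\chi\wedge\Box_2\chi\wedge\Box_3\chi$. Let $\phi$ say that the current position is starred and that $\Box_3\Box_3\Box^{10}\theta$ holds.

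The projection $\mathcal{F}_N\to\mathcal{F}_4$ is bijective on the classes belonging to bounded pairs. So a periodic tiling gives a model of $\phi$ on some $\mathcal{F}_N$.

Conversely, let $\phi$ hold at $w$ in a transitive or Euclidean model. Let $U$ be the set of worlds reachable from $w$ along $R_3$. Each is reachable in at most two steps, so $\theta$ holds within ten steps of $U$. All worlds inspected below are in this region.

Let $Z$ be the set of all worlds in the transitive case, and the set of worlds reflexive for $R_1,R_2,R_3$ in the Euclidean case. The relations are transitive on $Z$. We claim that if $y$ is an $R_G$-successor of some world, and its position $t$ makes $(G,t)$ bounded, then $y\in Z$. Only the Euclidean case needs proof. Choose $i\in G$ with $(\{i\},t)$ bounded. Then $y$ is $R_i$-reflexive, and $R_i(y)$ is closed under $R_i$. For $j\ne i$, take $t'\in R_{ij}(t)\setminus\{t\}$ and a world $z\in R_i(y)$ with position $t'$. This world has an $R_{ij}$-successor with position $t$. That successor lies in $R_i(y)$, so it is $y$. Hence $y$ is $R_j$-reflexive, as claimed.

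For $x\in Z$ with position $t$ and $(G,t)$ bounded, let $[x]_G$ consist of $x$ and its $R_G$-successors with positions in $R_G(t)$. This set is included in $Z$. Any $y\ne x$ in it has an $R_G$-successor with position $t$, which is $x$ by transitivity. Thus $[y]_G=[x]_G$, and by $\theta$ this set has exactly one world of each position in $R_G(t)$. Also $[x]_H\subseteq[x]_G$ when $G\subseteq H$.

A \emph{node} is a set $[x]_{i3}$ with $i\in\{1,2\}$ and $x\in U\cap Z$ starred. Nodes exist, since $w$ has a starred $R_{13}$-successor. A node has four members, one for each edge at a vertex of the $4\times 4$ grid. To move from the node in a given direction, take the member $y$ for that edge and pass to $[y]_{j3}$, where $\{i,j\}=\{1,2\}$. Opposite moves are mutually inverse.

Moving round a square returns to the initial node. Indeed, let $e_0,\dots,e_4=e_0$ be the successive edges of a square $F$, and let $x_0,\dots,x_4$ be the corresponding starred worlds met on the way. Let $y_h\in[x_h]_{12}$ have position $(e_h,F)$. If the common end of $e_h$ and $e_{h+1}$ has colour $i$, then
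\[
y_{h+1}\in[x_{h+1}]_i=[x_h]_i=[y_h]_i.
\]
The subset $[y_h]_{i3}$ also has a world with the position of $y_{h+1}$. By uniqueness, $y_{h+1}\in[y_h]_{i3}\subseteq[y_h]_3$. Hence $y_4=y_0$, and so $x_4=x_0$.

The moves therefore define a map from $\mathbb{Z}^2$ to the nodes. Give each square of the plane the tile shared by its four worlds $y_h$. Adjacent tiles fit, by the last clause of $\theta$. So the plane is tiled.
\end{proof}

\begin{theorem}\label{thm.cube}\
\begin{itemize}
\item[(1)] Let $n\ge3$, and let $\mathfrak{C}$ be defined by imposing on all $n$ relations a given subset of seriality, reflexivity, symmetry, transitivity and Euclideanity. Validity in $\La_n^D(\wnc)$ over $\mathfrak{C}$ is decidable iff $\mathfrak{C}$ is one of $K$, $D$, $T$, $B$, $DB$, $TB$.
\item[(2)] Over $\mathcal{S}5$-models, validity in $\La_n^D(\wnc)$ is decidable iff $n\le2$.
\end{itemize}
\end{theorem}

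\begin{proof}
The negative parts follow from Prop.~\ref{prop.groups}. Seriality, reflexivity, symmetry and the truth condition of $\wb_G$ can all be written in two-variable first-order logic with equality, which is decidable~\cite{Mortimer75}. This completes (1).

For (2) it suffices to treat $n=2$. The hierarchy with agents $1$, $2$ and $12$, where $12$ is below the other two, has no critical pair. By Thm.~\ref{thm.main}, it remains to turn any of its models into one with $R_{12}=R_1\cap R_2$. Form the bipartite multigraph whose vertices are the $R_1$-classes and the $R_2$-classes, and whose edges are the $R_{12}$-classes. Take the universal covering tree of each component. The new worlds are the pairs $(e,w)$, where $e$ is an edge of a tree and $w$ belongs to the class which $e$ covers. Two of them are $R_i$-related if their edges have the same end on side $i$. They are then related by both $R_1$ and $R_2$ iff their edges coincide. The projection $(e,w)\mapsto w$ is bijective on classes of all three kinds, and so preserves the truth of all formulas.
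\end{proof}

\section{Conclusion and Future Work}\label{sec.conclusion}

We have classified the finite hierarchies of $\mathcal{S}5$ agents for which strong contingency has decidable validity, and those for which it has decidable global consequence. In both cases the boundary is the same as for graded modal logic. With distributed knowledge and at least three agents, the decidable classes of the modal cube are exactly the six to which the reduction in~\cite{Fan26} applies.

Some questions remain. We have given no complexity bounds for the decidable hierarchies, and no axiomatizations. Thm.~\ref{thm.main} concerns equivalence relations subject to inclusions only. One may ask for a similar criterion for $KD45$ agents, or for an arbitrary family of groups interpreted by intersections. We have also left open distributed knowledge for two agents over the transitive and Euclidean classes other than $\mathcal{S}5$.

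\end{document}
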